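# Minimizing the second coarse space of Algebraic-Woodbury-GenEO preconditioners is NP-hard, even approximately

Claude

*Autonomous unpublished manuscript*

## Abstract

The Algebraic-Woodbury-GenEO (AWG) preconditioners of Gouarin and Spillane start by splitting a symmetric positive definite matrix $A$ of order $n$ into local symmetric matrices. Assembling their positive and negative parts gives $A=A_+-A_-$. The rank $n_-$ of $A_-$ is the dimension of a second coarse space, each vector of which costs a global solve. The splitting is not unique, and those authors propose to reduce $n_-$ by choosing it better.

We prove that, unless P = NP, no polynomial-time rule comes close to the best choice on all matrices. Consider nine-point matrices on a rectangle divided into 14 square subdomains of $m\times m$ cells. It is NP-hard to distinguish the matrices that have a splitting with $n_-\le 1$ from those for which every splitting has $n_->m^{1/11}$. In the second case one may also require that more than $m^{1/11}$ eigenvalues of $A^{-1}A_+$ exceed $2^n$, so these coarse vectors cannot be discarded. The hard matrices are exponentially ill-conditioned. For polynomially bounded entries and condition numbers, we prove hardness with any fixed constants in place of $m^{1/11}$ and $2^n$.

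**Keywords:** domain decomposition, algebraic preconditioner, coarse space, matrix splitting, rank minimization, hardness of approximation

**AMS classification:** 65F08, 65N55, 68Q17

## 1 Introduction

Let $A\in\mathbb R^{n\times n}$ be sparse and symmetric positive definite (spd), and suppose that
$$Ax_*=b$$
is to be solved by conjugate gradients, with a preconditioner built from the entries of $A$ alone.

The GenEO coarse spaces [16] guarantee a small condition number, but they need local symmetric positive semi-definite (spsd) matrices, which are lost when $A$ is assembled. The AWG preconditioners [9, 15] avoid this requirement. They start from any splitting
$$A=\sum_{s=1}^N {R^s}^\top B^sR^s, \tag{1}$$
where $R^s$ restricts to subdomain $s$ and $B^s$ is symmetric, possibly indefinite. The positive and negative parts of the $B^s$ are assembled into $A_+$ and $A_-$. GenEO is applied to $A_+$, and a second coarse space of dimension $n_-=\operatorname{rank}A_-$ accounts for $A_-$.

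The second coarse space is the expensive part: its basis is dense and takes $n_-$ global solves to compute. Theorem 6 of [9] bounds $n_-$ by the total overlap $\sum_s n^s-n$, where $n^s$ is the size of subdomain $s$. The first improvement proposed in the conclusion of [9] is to lower $n_-$ through other choices of the $B^s$.

This article shows how far that proposal can go for general matrices. We use a fixed arrangement of 14 square subdomains of $m\times m$ cells, for which the overlap bound is $19m+13$. Suppose that a splitting with $n_-\le1$ is promised to exist. Unless P = NP, no polynomial-time algorithm always finds one with $n_-\le m^{1/11}$ (Corollary 1). Dense $B^s$ are allowed, and so is neglecting any part of $A_-$ that is bounded by $(2^n-1)A$. The matrices in this result are exponentially ill-conditioned. For polynomially conditioned matrices, we obtain hardness for a gap between 1 and any fixed constant (Theorem 3).

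Earlier work mostly concerns local matrices with no negative part. An spsd splitting exists when the subdomains are the maximal cliques of a chordal graph [1]. In general, its existence is equivalent to that of a local Gram representation [12]. Other algebraic preconditioners replace the equality (1) by an inequality [2, 3], and our results do not apply to them. On the complexity side, minimizing rank over an affine space of matrices is NP-hard [5]. Already for diagonal matrices, it cannot be approximated within $2^{\log^{1-\varepsilon}n}$ unless NP has quasi-polynomial algorithms [4]. The closest result that we know is that of Tunçel, Vavasis and Zhou [17], who prove that it is NP-hard to write a matrix as a diagonal matrix plus an spsd matrix of least rank. We know of no earlier hardness result for $n_-$.

The proof has three stages.

- A Boolean formula is turned into a linear system whose solution forms a matrix of rank one if the formula is satisfiable, and is far from low rank otherwise. We use Plaisted's encoding of assignments by roots of unity [14] and the classical link between low-rank moment matrices and atomic measures [6].
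- A splitting can exchange an arbitrary symmetric matrix across each interface, so linear equations cannot be imposed on it directly. Two commutators force an exchanged matrix to be nearly diagonal, and then seven interfaces suffice. This stage borrows the baby-step giant-step form of a polynomial [13] and the maximal-volume principle [8].
- The resulting dense problem is laid out on a grid by means of highly conductive paths.

Section 2 fixes the setting. Sections 3 and 4 carry out the first two stages. Section 5 defines $A$, proves the main theorem and discusses its hypotheses.

## 2 Splittings in the algebraic setting

### 2.1 Subdomains and splittings

**Definition 1 (Grid and partition).** The unknowns are the integer nodes $(i,j)$ with $0\le i\le 7m$ and $|j|\le m$. For $c=1,\dots,7$, the upper subdomain $\Omega^{c,\uparrow}$ consists of the nodes with $(c-1)m\le i\le cm$ and $j\ge0$. The lower subdomain $\Omega^{c,\downarrow}$ is its mirror image in the line $j=0$. A matrix is *nine-point* if it couples only nodes of a common grid cell.

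Nine-point matrices have the sparsity of scalar $Q_1$ elements and satisfy the minimal overlap condition of [9].

**Definition 2 (Splitting).** A splitting consists of symmetric matrices $B^s$ that satisfy (1), together with spsd matrices $A^s_\pm$ such that $B^s=A^s_+-A^s_-$. It is *spectral* if the $A^s_\pm$ are the positive and negative parts of $B^s$, as in [9]. Set $A_\pm=\sum_s{R^s}^\top A^s_\pm R^s$ and $n_-=\operatorname{rank}A_-$. For $K\ge1$, let $n_-(K)$ be the number of eigenvalues of $A^{-1}A_+$ larger than $K$.

Thus $n_-(K)\le n_-(1)=n_-$. The next lemma shows that $n_-(K)$ counts coarse vectors that the additive and hybrid AWG preconditioners cannot do without.

**Lemma 1.** Let $H_2$ be spd. Let $W$ have linearly independent columns, at least one and fewer than $n_-(K)$. Set $Q=W(W^\top AW)^{-1}W^\top$, and let $H_3$ be either $H_2+Q$ or $(I-QA)H_2(I-AQ)+Q$. Then the condition number of $H_3A$ is at least $K/\lambda_{\max}(H_2A_+)$.

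*Proof.* The inequality $x^\top A^{-1}x\ge K\,x^\top A_+^{-1}x$ holds on a subspace of dimension $n_-(K)$. That subspace contains some $x\ne0$ with $W^\top x=0$. For this vector,
$$x^\top H_3x=x^\top H_2x\le K^{-1}\lambda_{\max}(H_2A_+)\,x^\top A^{-1}x,$$
which bounds $\lambda_{\min}(H_3A)$. Moreover $H_3\succeq Q$, so $\lambda_{\max}(H_3A)\ge1$. ∎

### 2.2 Approximate rank, penalization

Norms are Euclidean or spectral unless marked otherwise. For a polynomial $f$, $\|f\|_1$ is the sum of the moduli of its coefficients. Constants in $O(\cdot)$ are absolute.

**Definition 3 (Small matrix).** A matrix is *$(r,\eta)$-small* if it is the sum of a matrix of rank at most $r$ and a matrix of norm at most $\eta$. Equivalently, at most $r$ of its singular values exceed $\eta$.

Submatrices inherit this property, and both parameters add under sums.

**Lemma 2 (Penalization).** Let $P$ be spsd, with positive eigenvalues at least $\lambda$. Let $Q$ be symmetric with $\|Q\|\le\beta$, and suppose that $x^\top Qx\ge2\varepsilon\|x\|^2$ on $\ker P$, where $\varepsilon>0$. If $\kappa\lambda\ge\beta^2/\varepsilon+\beta+\varepsilon$, then $Q+\kappa P\succeq\varepsilon I$.

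*Proof.* Write $x=x_0+x_1$ with $x_0\in\ker P$ and $x_1\perp\ker P$. Then
$$x^\top(Q+\kappa P)x\ge2\varepsilon\|x_0\|^2-2\beta\|x_0\|\|x_1\|+(\kappa\lambda-\beta)\|x_1\|^2\ge\varepsilon\|x\|^2. \qquad ∎$$

## 3 A rank problem with a large gap

From now on, $\varphi$ is a Boolean formula in conjunctive normal form, of length $|\varphi|$, with $q$ variables and three distinct variables in each clause. Deciding whether such a formula is satisfiable is NP-complete [7].

**Definition 4 (Rank system).** A rank system is a pair of maps
$$Y(y)=\sum_{i=1}^{n_y}y_i\,u_iv_i^\top,\qquad c(y)=c_0+\sum_{i=1}^{n_y}y_i\,c_i\in\mathbb R^{n_c},$$
where the vectors $u_i,v_i,c_i$ have rational entries in $[-8,8]$. Its size is the sum of $n_y$, $n_c$ and the two dimensions of $Y$. It *encodes $\varphi$ with parameters $(r,\gamma,\delta)$* if both of the following hold.

- (a) If $\varphi$ is satisfiable, some $y$ has $\|y\|_\infty\le2$, $\operatorname{rank}Y(y)\le1$ and $\|c(y)\|_\infty\le\delta$.
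- (b) If, for some $y$, $Y(y)$ is $(r,\gamma\delta)$-small and $\|c(y)\|_\infty\le\gamma\delta$, then $\varphi$ is satisfiable.

Two encodings are given. In both, each entry of $Y$ is a separate unknown. The other unknowns, called moments, appear only in $c$.

### 3.1 An encoding of size polynomial in $r$

**Theorem 1 (Encoding by roots of unity).** Let $r\ge1$ and $\gamma\ge144$ be integers. In time polynomial in $|\varphi|$, $r$ and $\log\gamma$, one can compute $\delta\in(0,1)$ and a rank system that encodes $\varphi$ with parameters $(r,\gamma,\delta)$. Its size is at most $r^4|\varphi|^{O(1)}$ and does not depend on $\gamma$.

*Proof.* Let $p_1<\dots<p_q$ be the first $q$ primes and $M$ their product. An $M$-th root of unity $\omega$ stands for the assignment in which variable $v$ is true exactly when $\omega^{M/p_v}=1$. Every assignment occurs, by the Chinese remainder theorem. The truth value of $v$ is $\chi_v(\omega)$, where
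$$\chi_v(t)=\frac1{p_v}\sum_{l=0}^{p_v-1}t^{lM/p_v}.$$

For a clause $C$, let $f_C$ be the product of three factors $\chi_v$ or $1-\chi_v$ that equals 1 when $C$ is violated and 0 otherwise, reduced modulo $t^M-1$. Let $\mu_C$ be $M$ divided by the three primes of $C$. Then $f_C$ is a rational polynomial in $t^{\mu_C}$, and $\|f_C\|_1\le8$.

For each clause, fix a chain $1=\mu_0,\mu_1,\dots,\mu_{q-3}=\mu_C$ whose successive ratios are primes. Let $\mathcal M$ be the set of all members of these chains. Set
$$L=2rp_q^3,\qquad L'=4L(q+2)(2r+3),$$
$$\theta=\gamma^{-4L(q+2)},\qquad \eta=\gamma^{-L'}=\theta^{2r+3},\qquad\delta=\eta/\gamma .$$

*The system.* The rows of $Y$ are the pairs $(\mu,i)$ with $\mu\in\mathcal M$ and $0\le i\le r$. Such a row has exponent $\alpha=i\mu$. The columns are the triples $(\mu,j,l)$ with $\mu\in\mathcal M$, $0\le j\le2r$ and $0\le l\le L+L'$. Such a column has exponent $\beta=j+(l+r)\mu$.

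The moments $y_\nu$ are indexed by residues $\nu$ modulo $M$. They define a linear functional on $\mathbb C[t]$ by $\ell(t^\nu)=y_\nu$. The first components of $c$ are
$$y_0-1,\qquad Y_{\alpha\beta}-y_{\beta+\alpha}-y_{\beta-\alpha},\qquad \ell(t^jf_C), \tag{2}$$
for every entry of $Y$, every clause and $0\le j\le2r$. Only the moments that occur in (2) are unknowns, and the others are set to zero. The remaining components of $c$ are the numbers $\delta y_\nu$, one for each unknown moment. Since $p_q=O(q^2)$, the size is as stated.

*Property (a).* If $\omega$ satisfies $\varphi$, take $y_\nu=\operatorname{Re}\omega^\nu$ and $Y_{\alpha\beta}=2\operatorname{Re}\omega^\alpha\operatorname{Re}\omega^\beta$. Then $Y$ has rank one and all the expressions (2) vanish.

For property (b), suppose that $Y$ is $(r,\eta)$-small and $\|c\|_\infty\le\eta$. Then $|y_\nu|\le\gamma$, so $|\ell(f)|\le\gamma\|f\|_1$ for every $f$. A satisfying assignment is recovered in four steps.

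*Step 1: a recurrence at each scale.* Fix $\mu\in\mathcal M$ and write $x=t^\mu$. Some unit vector $(a_0,\dots,a_r)$ combines the rows $(\mu,i)$ into a row of norm at most $\eta$. The polynomial $G(x)=\sum_ia_i(x^{r+i}+x^{r-i})$ has degree at most $2r$ and $\|G\|_1\ge1$. By (2),
$$|\ell(t^jx^lG(x))|\le(r+2)\eta\qquad(0\le j\le2r,\ 0\le l\le L+L').$$

Factor $G=a\,g\,h$. Here $a$ is a scalar, $g=g_\mu$ is monic and has the roots of modulus at most $2\gamma$, and $h=\prod(1-x/\zeta)$ has the other roots $\zeta$. Then $\|g\|_1\|h\|_1\le(3\gamma)^{2r}$, so $|a|\ge(3\gamma)^{-2r}$.

The series $1/h=\sum b_lx^l$ satisfies $\sum|b_l|\gamma^l\le4^r$. Let $\tilde h$ be its truncation to degrees below $L'$. Then $\|\tilde h\|_1\le4^r$ and $\|1-h\tilde h\|_1\le\|h\|_14^r\eta$. The identity $g=a^{-1}G\tilde h+g(1-h\tilde h)$ gives, for $0\le j\le2r$ and $0\le l\le L$,
$$|\ell(t^jx^lg_\mu(x))|\le(6\gamma)^{2r}(r+2+\gamma)\eta\le\theta^{2r+2}. \tag{3}$$

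*Step 2: isolating one root.* Let $\zeta_1,\dots,\zeta_d$ be the roots of $g_1$, put $\zeta_i=0$ for $i>d$, and let $e_i=(t-\zeta_1)\cdots(t-\zeta_i)$. We have $|\ell(e_0)|\ge1-\eta\ge\theta$. By (3), $|\ell(e_i)|\le\theta^{2r+2}$ for $d\le i\le d+L$.

Let $i_*$ be the largest $i\le d$ with $|\ell(e_i)|\ge\theta^{i+1}$. Then $i_*<d\le 2r$, and
$$|\ell(e_i)|\le\theta\,|\ell(e_{i_*})|\qquad(i_*<i\le i_*+L).$$

Set $\tau=\zeta_{i_*+1}$, $e=e_{i_*}/\ell(e_{i_*})$ and $\ell'(f)=\ell(ef)$. Since $\deg e<2r$ and $\|e\|_1\le\theta^{-2r-1}$, (2) and (3) give
$$\ell'(1)=1,\qquad|\ell'(f_C)|\le\theta,\qquad|\ell'(t^{l\mu}g_\mu(t^\mu))|\le\theta\quad(0\le l\le L). \tag{4}$$

Now iterate the identity $te_i=\zeta_{i+1}e_i+e_{i+1}$. It shows that $t^le_{i_*}-\tau^le_{i_*}$ is a combination of $e_{i_*+1},\dots,e_{i_*+l}$, whose coefficients have moduli summing to at most $(3\gamma)^l$. Hence $|\ell'(t^l)-\tau^l|\le\gamma^{4L}\theta$ for $0\le l\le L$.

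*Step 3: following a chain.* We claim that, along the chain of any clause,
$$|\ell'(t^{l\mu_i})-\tau^{l\mu_i}|\le\varepsilon_i:=\gamma^{4L(i+1)}\theta\qquad(0\le l\le L). \tag{5}$$
Note that $\theta\le\varepsilon_i\le\gamma^{-4L}$ along the whole chain. The case $i=0$ is Step 2.

Assume (5) for $i$. Put $\mu=\mu_{i+1}$, $\xi=\tau^\mu$ and $\rho_l=\ell'(t^{l\mu})-\xi^l$. Write $g_\mu(x)=\sum_{j\le d'}\hat g_jx^j$ with $\hat g_{d'}=1$. Since $2r\mu/\mu_i\le L$, we have $|\rho_l|\le\varepsilon_i$ for $l\le2r$. Moreover,
$$w_l:=\sum_j\hat g_j\rho_{l+j}=\ell'(t^{l\mu}g_\mu(t^\mu))-\xi^lg_\mu(\xi).$$

At $l=0$, this identity and (4) give $|g_\mu(\xi)|\le2(3\gamma)^L\varepsilon_i<1$. So $\xi$ is within distance 1 of a root of $g_\mu$, and $|\xi|\le3\gamma$. It follows that $|w_l|\le3(3\gamma)^{2L}\varepsilon_i$ for $l\le L$.

Let $g^*(x)=x^{d'}g_\mu(1/x)$. In the series $g^*(x)\sum_l\rho_lx^l$, the coefficient of degree $l\ge d'$ is $w_{l-d'}$. The lower coefficients are at most $(3\gamma)^{2r}\varepsilon_i$ in modulus. The series $1/g^*=\sum b'_lx^l$ satisfies $\sum|b'_l|(4\gamma)^{-l}\le4^r$. Multiplying the two series yields, for $l\le L$,
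$$|\rho_l|\le4^r(4\gamma)^L\cdot3(3\gamma)^{2L}\varepsilon_i\le144^L\gamma^{3L}\varepsilon_i\le\varepsilon_{i+1}.$$
This proves (5).

*Step 4: rounding.* Let $\varepsilon=\gamma^{-4L}$. Since $\ell'(t^M)=\ell'(1)=1$ and $M/\mu_C\le L$, (5) gives $|\tau^M-1|\le\varepsilon$. Define $\omega=\tau\exp(-M^{-1}\operatorname{Log}\tau^M)$, with the principal logarithm. This is an $M$-th root of unity, and $|\tau^\nu-\omega^\nu|\le2\varepsilon$ for $0\le\nu\le M$.

By (4) and (5), every clause has $|f_C(\omega)|\le\theta+24\varepsilon<1$. Therefore $f_C(\omega)=0$, and $\omega$ satisfies $\varphi$. ∎

**Remark 1.** The equations obtained by setting (2) to zero do not involve $\gamma$, and each of their solutions is bounded by some $\gamma$. Taking $r$ to be a high power of $|\varphi|$ gives the following, for every $\varepsilon>0$. Given a rational affine space of matrices with $a$ rows, it is NP-hard to distinguish whether it contains a matrix of rank one or contains none of rank at most $a^{1-\varepsilon}$.

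### 3.2 An encoding with polynomial precision

When $r$ is fixed, the usual Boolean moment matrix suffices, and $\delta$ can be much larger.

**Lemma 3 (Encoding by Boolean moments).** For each fixed $r$ and every integer $\gamma\ge1$, one can compute in polynomial time an integer rank system that encodes $\varphi$ with parameters $(r,\gamma,\delta)$, where $\delta=2^{-10r-6}/\gamma$. The system does not depend on $\gamma$.

*Proof.* Work with polynomials in $x_1,\dots,x_q$ modulo $x_v^2=x_v$. A literal is $x_v$ or $1-x_v$. Let $f_C$ now be the product of three literals that indicates violation of $C$.

Index the rows and columns of $Y$ by the monomials $\alpha,\beta$ of degree at most $3r+1$. The moments are the values of a functional $\ell$ on the monomials of degree at most $6r+2$. The components of $c$ are $\ell(1)-1$, all $Y_{\alpha\beta}-\ell(\alpha\beta)$, and all $\ell(ef_C)$, where $e$ is a product of at most $3r$ literals. Evaluation at a satisfying assignment proves (a).

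For (b), put $\eta=2^{-10r-6}$. Suppose that $Y$ is $(r,\eta)$-small, that $\|c\|_\infty\le\eta$, and that $\varphi$ is unsatisfiable. Starting from $e_0=1$, we construct products $e_i$ of at most $3i$ literals with $|\ell(e_i)|\ge8^{-i}/2$.

Given $e_i$ with $i\le r$, choose for each variable a literal $\lambda_v$ such that $|\ell(e_i\lambda_v)|\ge|\ell(e_i)|/2$. The assignment that makes every $\lambda_v$ equal to 1 violates some clause $C$, so $f_C=\prod_{v\in C}\lambda_v$. The eight products of literals on the variables of $C$ sum to 1. Hence one of them, $\pi\neq f_C$, has
$$|\ell(e_i\pi)|\ge(|\ell(e_i)|-\eta)/7\ge|\ell(e_i)|/8 .$$
It contains a factor $1-\lambda_v$. Set $e_{i+1}=e_i\pi$ and $d_i=e_i\lambda_v$.

The polynomials $d_0,\dots,d_r$ are idempotent, their pairwise products vanish, and $|\ell(d_i)|\ge2^{-3r-2}$. Let the columns of $V$ hold their coefficients, so that $\|V\|^2\le2^{4r+1}$. Then $V^\top YV$ is within $2^{7r+2}\eta$ of $\operatorname{diag}(\ell(d_i))$ in norm, and its least singular value is at most $2^{4r+1}\eta$. Thus $2^{-3r-2}\le2^{7r+3}\eta$, which contradicts the value of $\eta$. ∎

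## 4 Two matrices $G^\uparrow$, $G^\downarrow$ and their block diagonal modifications

In this section $k,K\ge1$ are integers and $r=410k^2$. A rank system that encodes $\varphi$ with parameters $(r,\gamma,\delta)$ is given. Let $S$ be $r+1$ times its size, and let $J=(r+1)n_y$. Set
$$\gamma=K\,S^{C_0k^2}, \tag{6}$$
where $C_0$ is a sufficiently large absolute integer. This choice is not circular, because the sizes in Section 3 do not depend on $\gamma$.

### 4.1 Two commutators detect diagonal matrices

Let $X=\operatorname{diag}(1,2,\dots,J)$ and $b=17k$, and write $[D,X]=DX-XD$. A single commutator of low rank says little about $D$, as Cauchy matrices show. Two are enough.

**Lemma 4.** Let $\eta>0$. If $[D,X]$ and $[D,X^b]$ are both $(4k,\eta)$-small, there is a diagonal matrix $D_0$ such that $D-D_0$ is $(408k^2,(2J)^{O(k^2)}\eta)$-small.

*Proof.* Put $\hat X=X^b$. A polynomial $p$ of degree below $b^2$ can be written $p(X)=\sum_{i,j<b}p_{ij}X^i\hat X^j$. We have
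$$[D,X^i\hat X^j]=\sum_{l<i}X^l[D,X]X^{i-1-l}\hat X^j+\sum_{l<j}X^i\hat X^{j-1-l}[D,\hat X]\hat X^l .$$
Collecting the terms with the same $l$ gives, for some matrices $P_l$ and $Q_l$,
$$[D,p(X)]=\sum_{l<b}X^l[D,X]P_l+\sum_{l<b}Q_l[D,\hat X]\hat X^l .$$
Hence $[D,p(X)]$ is $(\rho,\,2bJ^{b^2}\|p\|_1\eta)$-small, where $\rho=8bk=136k^2$.

Let $I,I'\subset\{1,\dots,J\}$ be disjoint sets of size $\rho+1$. Since $2(\rho+1)\le b^2$, Lagrange interpolation provides such a $p$ that equals 0 on $I$ and 1 on $I'$, with $\|p\|_1\le b^2(J+1)^{b^2}$. The $(I,I')$ submatrix of $[D,p(X)]$ is then $D_{II'}$. Consequently,
$$\sigma_{\min}(D_{II'})\le\eta_1:=2b^3(J+1)^{2b^2}\eta. \tag{7}$$

Let $\vartheta=2(\rho+1)\eta_1$. Among all pairs of disjoint sets $I,I'$ of equal size $s\le\rho+1$, including $s=0$, choose one that maximizes $|\det D_{II'}|\vartheta^{-s}$. If $s\ge1$, Cramer's rule and maximality bound the entries of $D_{II'}^{-1}$ by $1/\vartheta$. Then $\sigma_{\min}(D_{II'})\ge\vartheta/s>\eta_1$. By (7), $s\le\rho$.

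The matrix $\Sigma=D-D_{\cdot I'}D_{II'}^{-1}D_{I\cdot}$ vanishes on the rows $I$ and the columns $I'$. For distinct $e,f\notin I\cup I'$, the entry $\Sigma_{ef}$ is, up to sign, the ratio of $\det D_{I\cup\{e\},I'\cup\{f\}}$ to $\det D_{II'}$. By maximality, $|\Sigma_{ef}|\le\vartheta$.

The rows $I'$ and columns $I$ of $\Sigma$ contribute rank at most $2s$, and $D-\Sigma$ has rank $s$. So $D$ is the sum of a diagonal matrix, a matrix of rank at most $3\rho$, and a matrix of norm at most $J\vartheta$. ∎

### 4.2 Five matrices that depend on two free matrices

Take $r+1$ copies $y^0,\dots,y^r$ of the unknowns and place them on the diagonal of a $J\times J$ matrix $D_0$. There are fixed matrices $F_1,E_1,F_2,E_2,T$ such that
$$F_1D_0E_1=[\,Y(y^0)\,|\cdots|\,Y(y^r)\,],\qquad T+F_2D_0E_2=\operatorname{blockdiag}(c(y^0),\dots,c(y^r)). \tag{8}$$
Indeed, let $\mathbf e_0,\dots,\mathbf e_r$ be the coordinate vectors of $\mathbb R^{r+1}$, and consider unknown $i$ of copy $j$. The corresponding columns of $F_1$ and $F_2$ are $u_i$ and $\mathbf e_j\otimes c_i$. The corresponding rows of $E_1$ and $E_2$ are $(\mathbf e_j\otimes v_i)^\top$ and $\mathbf e_j^\top$. Finally, $T=I\otimes c_0$.

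**Definition 5.** For arbitrary $J\times J$ matrices $D$ and $D'$, set
$$Z_1=F_1DE_1,\qquad Z_2=T+F_2DE_2,$$
$$Z_3=D-D',\qquad Z_4=DX-XD',\qquad Z_5=DX^b-X^bD'.$$

Apart from the term $T$ in $Z_2$, each $Z_i$ has the form $F_iDE_i+F_i'D'E_i'$, with fixed factors of norm $S^{O(k)}$. Put $\delta_1=n_c\delta$.

**Lemma 5.**

- (i) If $\varphi$ is satisfiable, some $D=D'$ of norm at most 2 gives $\operatorname{rank}Z_1\le1$, $\|Z_2\|\le\delta_1$ and $Z_3=Z_4=Z_5=0$.
- (ii) If some $D,D'$ make all five matrices $(2k,KS^{O(k)}\delta_1)$-small, then $\varphi$ is satisfiable. Here $C_0$ is taken large relative to the implied constant.

*Proof.* For (i), use the vector $y$ from Definition 4(a) in every copy.

For (ii), note that $[D,X]=Z_4-XZ_3$ and $[D,X^b]=Z_5-X^bZ_3$. Lemma 4 therefore applies. Replace $D$ by the resulting $D_0$ in $Z_1$ and $Z_2$. Since $408k^2+2k\le r$, both matrices in (8) are $(r,KS^{O(k^2)}\delta)$-small. By (6), they are $(r,\gamma\delta)$-small.

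The second matrix has $r+1$ orthogonal columns, so $\|c(y^j)\|\le\gamma\delta$ for some $j$. The matrix $Y(y^j)$ is a submatrix of the first. Definition 4(b) concludes the proof. ∎

### 4.3 Definition of $G^\uparrow$ and $G^\downarrow$

Let $w=(z_1,\dots,z_5,z_1',\dots,z_5')$, with dimensions such that each $z_i^\top Z_iz_i'$ is defined. Introduce seven linear maps:
$$\Phi_cw=\big(z_c,\ (z_i')_{i\ne c}\big)\qquad(c=1,\dots,5),$$
$$\Phi_6w=\Big(\sum_iF_i^\top z_i,\ \sum_iE_iz_i'\Big),\qquad\Phi_7w=\Big(\sum_i{F_i'}^\top z_i,\ \sum_iE_i'z_i'\Big).$$
Stack them into a matrix $\Phi$ with $n_w=O(S)$ rows. The coordinates of $\mathbb R^{n_w}$ thus form seven consecutive *groups*, and "block diagonal" refers to these groups. Every coordinate of $w$ occurs in $\Phi w$, so some coordinate selection $\Psi$ satisfies $\Psi\Phi=I$. Let $\mathcal X=\operatorname{range}\Phi$.

A quantity is called *moderate* if it is at most $(S^k/\delta)^{O(1)}$.

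**Definition 6.** Let $\mathcal T(w)=z_2^\top Tz_2'$. For a sufficiently large moderate integer $\kappa$, define symmetric matrices by
$$x^\top G^{\uparrow}x=\mathcal T(\Psi x)+3\delta_1\|x\|^2+\kappa\|x-\Phi\Psi x\|^2,$$
$$x^\top G^{\downarrow}x=-\mathcal T(\Psi x)+3\delta_1\|x\|^2+\kappa\|x-\Phi\Psi x\|^2.$$

In particular, $x^\top(G^\uparrow+G^\downarrow)x\ge6\delta_1\|x\|^2$, with equality on $\mathcal X$.

**Theorem 2.**

- (i) If $\varphi$ is satisfiable, there are a symmetric block diagonal matrix $\Delta$ and a vector $h$, both of moderate norm, such that
$$G^\uparrow+\Delta+hh^\top\succeq\delta_1I,\qquad G^\downarrow-\Delta\succeq\delta_1I.$$
- (ii) Suppose that some symmetric block diagonal $\Delta$ satisfies $|x^\top(G^\uparrow+\Delta)x|\le12K\delta_1\|x\|^2$ on a subspace of codimension at most $k$ in $\mathcal X$. Then $\varphi$ is satisfiable.

*Proof.* (i) Take $D,D'$ from Lemma 5(i) and write $Z_1=uv^\top$ with $\|v\|=1$. On groups 6 and 7, let $\Delta$ represent the bilinear forms with matrices $D$ and $D'$. Evaluated at $\Phi w$, these two blocks contribute
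$$\sum_{i,j}z_i^\top(F_iDE_j+F_i'D'E_j')z_j' .$$
For $i\le5$, use the block of group $i$ to cancel the terms with $j\ne i$. Also add the form $-\delta_1^{-1}(u^\top z_1)^2$ to the block of group 1. Then
$$\mathcal T(w)+(\Phi w)^\top\Delta\Phi w=\sum_iz_i^\top Z_iz_i'-\delta_1^{-1}(u^\top z_1)^2 .$$
The sum on the right has modulus at most $\delta_1^{-1}(u^\top z_1)^2+\delta_1\|w\|^2$, and $\|w\|\le\|\Phi w\|$.

Define $h$ by $h^\top x=(2/\delta_1)^{1/2}u^\top z_1$, where $z_1$ is read from $\Psi x$. Both matrices in (i) then have quadratic forms at least $2\delta_1\|x\|^2$ on $\mathcal X$. The form $\|x-\Phi\Psi x\|^2$ vanishes on $\mathcal X$ and is at least the squared distance to $\mathcal X$. Lemma 2 gives the result. All the norms involved have moderate bounds that do not depend on the satisfying assignment, so $\kappa$ can be fixed in advance.

(ii) Let $\Theta$ be the symmetric matrix of the form $\mathcal T(w)+(\Phi w)^\top\Delta\Phi w$, and let $\eta=15K\delta_1\|\Phi\|^2$. On a subspace of codimension at most $k$, we have $|w^\top\Theta w|\le\eta\|w\|^2$. So $\Theta$ has at most $k$ eigenvalues above $\eta$ and at most $k$ below $-\eta$. It is therefore $(2k,\eta)$-small.

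None of the first five groups contains both $z_i$ and $z_i'$. The $(z_i,z_i')$ block of $2\Theta$ is thus $Z_i$, where $D$ and $D'$ are twice the off-diagonal sub-blocks of $\Delta$ in groups 6 and 7. Since $\|\Phi\|=S^{O(k)}$, Lemma 5(ii) applies. ∎

## 5 Hard instances for the AWG preconditioners

### 5.1 Definition of $A$

Take $m=2n_w+1$ in Definition 1. Each coordinate $e\in\{1,\dots,n_w\}$ is represented by a path in the grid, called a wire. Let $c(e)$ be the group of $e$.

Odd-even transposition sort orders any list of $n_w$ items in $n_w$ rounds, each of which swaps disjoint pairs of neighbours [11, Section 5.3.4]. Apply it to the reversed list, and let $\pi_i(e)$ be the position of $e$ after $i$ rounds. Any two items are neighbours at some time.

**Definition 7 (Wires).** The upper half of wire $e$ has three parts:

- it visits the nodes $(i,\pi_i(e))$ for $i=0,\dots,n_w$;
- it continues at height $e$ up to the abscissa $i_e=(c(e)-1)m+n_w+e$;
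- it descends vertically to $(i_e,0)$.

The lower half is the mirror image. Nodes on no wire are called idle.

The wires are node-disjoint, because swaps use the two diagonals of a cell and $i_e$ increases with $e$. Each wire edge lies in exactly one subdomain. Each $\Omega^{c,\uparrow}$ or $\Omega^{c,\downarrow}$ meets exactly the wires of the groups $c,\dots,7$, each in one path. The interface between $\Omega^{c,\uparrow}$ and $\Omega^{c,\downarrow}$ meets only the wires of group $c$.

Let $Ux$ be the grid vector that equals $x_e$ on wire $e$ and vanishes on idle nodes. Let $P$ be the graph Laplacian of the wires, plus the identity on idle nodes. Then $\ker P=\operatorname{range}U$, and the positive eigenvalues of $P$ are at least $n^{-2}$.

Form a symmetric matrix $\hat G^\uparrow$ as follows. Place $G^\uparrow_{ee}$ on the diagonal, at the first node of wire $e$. For $e\neq f$, place $G^\uparrow_{ef}$ on one pair of vertically adjacent nodes of wires $e$ and $f$ in the upper sorting network. Form $\hat G^\downarrow$ likewise in the lower network. Then $U^\top\hat G^\uparrow U=G^\uparrow$ and $U^\top\hat G^\downarrow U=G^\downarrow$.

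**Definition 8.** For a sufficiently large moderate integer $\kappa'$, set
$$A=\kappa'P+\hat G^\uparrow+\hat G^\downarrow .$$

This matrix is nine-point. Since $\|Ux\|^2\le n\|x\|^2$, Lemma 2 gives $A\succeq(3\delta_1/n)I$.

A reference family $B_0^s$ satisfying (1) is obtained as follows. Give each wire edge to its subdomain, and share the diagonal entries of idle nodes equally. Give $\hat G^\uparrow$ to $\Omega^{1,\uparrow}$ and $\hat G^\downarrow$ to $\Omega^{1,\downarrow}$.

### 5.2 Bounds for the second coarse space

**Theorem 3 (Main result).** There is an absolute integer $C$ with the following property. Given $\varphi$ and integers $k,K\ge1$, one can compute, in time polynomial in $|\varphi|$, $k$ and $\log K$:

- an integer $m\le k^{10}|\varphi|^C$ that does not depend on $K$;
- an spd nine-point integer matrix $A$ on the grid of Definition 1.

This matrix has the following two properties.

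- (i) If $\varphi$ is satisfiable, some spectral splitting has $n_-\le1$.
- (ii) If $\varphi$ is unsatisfiable, every splitting has $n_-(K)>k$.

For fixed $k$ and $K$, a second polynomial-time construction gives (i) and (ii) with a matrix whose entries and condition number are bounded by a polynomial in $n$.

*Proof.* Let $A$ be as in Definition 8.

(i) Take $\Delta$ and $h$ from Theorem 2(i), and put $\varepsilon=\delta_1/7$. Let $\Delta_c$ be the block of $\Delta$ for group $c$, and $\Delta_{>c}$ its part for the later groups. Modify the reference family by the following transfers, each supported on the wire nodes of one interface.

- For $c\le7$, add $\Delta_c$ to $\Omega^{c,\uparrow}$ and subtract it from $\Omega^{c,\downarrow}$.
- For $c\le6$, add $\Delta_{>c}-(7-c)\varepsilon I$ to $\Omega^{c,\uparrow}$ and subtract it from $\Omega^{c+1,\uparrow}$.
- For $c\le6$, add $-\Delta_{>c}-(7-c)\varepsilon I$ to $\Omega^{c,\downarrow}$ and subtract it from $\Omega^{c+1,\downarrow}$.

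The resulting matrices $B^s$ still satisfy (1). Evaluate their quadratic forms on the restrictions of $Ux$. In either subdomain of a column $c\ge2$, the terms in $\Delta$ cancel and leave
$$(8-c)\varepsilon\|x_{\ge c}\|^2-(7-c)\varepsilon\|x_{>c}\|^2\ge\varepsilon\|x_{\ge c}\|^2 .$$
In $\Omega^{1,\downarrow}$, the value is at least
$$x^\top(G^\downarrow-\Delta)x-6\varepsilon\|x\|^2\ge\varepsilon\|x\|^2 .$$
In $\Omega^{1,\uparrow}$, the same lower bound holds after adding $(h^\top x)^2$, which comes from a local matrix of rank at most one.

The restrictions of the vectors $Ux$ form the kernel of the local share of $P$, whose positive eigenvalues are at least $n^{-2}$. Apply Lemma 2 in each subdomain. For a moderate $\kappa'$, thirteen of the $B^s$ are positive definite. The fourteenth becomes so after a modification of rank at most one. Hence $n_-\le1$.

(ii) Consider a splitting with $n_-(K)\le k$. Let $A^\uparrow$ and $A^\downarrow$ be the sums in (1) over the upper and the lower subdomains. Define $A_0^\uparrow$ and $A_0^\downarrow$ likewise for the reference family. Then
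$$A^\uparrow-A_0^\uparrow=A_0^\downarrow-A^\downarrow .$$
A nonzero entry of this matrix joins two nodes that lie in a common upper subdomain and in a common lower one. Both nodes are therefore on the same horizontal interface. It follows that
$$U^\top A^\uparrow U=G^\uparrow+\Delta,$$
with $\Delta$ symmetric and block diagonal.

For every vector $v$, we have $|v^\top A^\uparrow v|\le v^\top(A_++A_-)v\le2v^\top A_+v$. On a subspace of codimension at most $k$, we also have $v^\top A_+v\le Kv^\top Av$. If $x\in\mathcal X$ and $Ux$ lies in that subspace, then
$$|x^\top(G^\uparrow+\Delta)x|\le2K\,x^\top(G^\uparrow+G^\downarrow)x=12K\delta_1\|x\|^2 .$$
By Theorem 2(ii), $\varphi$ is satisfiable.

It remains to check the sizes. With the encoding of Theorem 1,
$$m=O(S)\le r^5|\varphi|^{O(1)}\le k^{10}|\varphi|^{O(1)} .$$
All entries are computed in polynomial time. Clearing denominators gives an integer matrix and affects neither (i) nor (ii).

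For fixed $k$ and $K$, use Lemma 3 instead. Then $S$ is polynomial in $|\varphi|$ and $S=O(n)$. By (6), the integer $1/\delta$ and all moderate quantities are polynomial in $n$. So are the denominators of the entries, which divide $2/\delta$. The bound $A\succeq(3\delta_1/n)I$ then controls the condition number. ∎

Choose $k=|\varphi|^C$ and $K=2^{n+1}$, so that $k\ge m^{1/11}$. This gives the hardness statement of the abstract. It has the following consequence for algorithms.

**Corollary 1.** Suppose that P ≠ NP. Consider the spd nine-point integer matrices on the grid of Definition 1 that have a spectral splitting with $n_-\le1$. No polynomial-time algorithm returns, for each of them, rational matrices $B^s$ whose spectral splitting has $n_-(2^n)\le m^{1/11}$. In particular, none guarantees $n_-\le m^{1/11}$.

*Proof.* Build $A$ with the above $k$ and $K$, and run the algorithm for its guaranteed time. Reject unless it returns symmetric matrices that satisfy (1).

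Let $\varepsilon=(\operatorname{tr}A)^{-n}/14$. Since $\det A\ge1$, we have $14\varepsilon I\preceq A$. Approximating matrix square roots to polynomially many digits gives rational matrices $\tilde A^s_-$ such that
$$A^s_-\preceq\tilde A^s_-\preceq A^s_-+\varepsilon I .$$
Together with $\tilde A^s_+=B^s+\tilde A^s_-$, they form a rational splitting, and $\tilde A_+\preceq2A_+$.

Count the negative eigenvalues of $KA-\tilde A_+$ by exact symmetric elimination. There are at most $k$ if $\varphi$ is satisfiable. Otherwise there are more than $k$, by Theorem 3(ii). This decides satisfiability in polynomial time. ∎

By Lemma 1, when such an algorithm fails, no second coarse space of dimension between 1 and $m^{1/11}$ repairs its output. The additive and hybrid AWG operators then have condition number at least $2^n/\lambda_{\max}(H_2A_+)$.

### 5.3 Remarks on the hypotheses

1. **The promise $n_-\le1$ cannot be replaced by $n_-=0$.** An spsd splitting has entries bounded by $\|A\|$. The function $\max_s\lambda_{\max}(-B^s)$ is convex on the affine space defined by (1). If an spsd splitting exists, the ellipsoid method [10] therefore finds, in polynomial time, matrices $B^s\succeq-\varepsilon I$ with $\varepsilon$ as in the last proof. Their spectral splitting has $n_-(2)=0$. The difficulty begins with the first negative eigenvalue.

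2. **Two rows of subdomains are needed.** The subdomains of a single row are the maximal cliques of a chordal graph. Every spsd matrix with a chordal pattern is a sum of spsd matrices supported on the maximal cliques [1], so $n_-=0$ is always attainable in that case.

3. **The result concerns worst-case matrices.** If $A$ was assembled from spsd element matrices that respect the partition, the first remark applies to it. Our instances have finite element sparsity, but they are not built in that way.

## 6 Conclusion

Unless P = NP, no efficient general rule for choosing the matrices $B^s$ makes the second coarse space of AWG nearly minimal. With 14 subdomains and a nine-point stencil, every polynomial-time rule needs more than $m^{1/11}$ vectors on some matrix for which one vector would suffice. Neglecting harmless negative eigenvalues does not change this. Guarantees relative to the best splitting must therefore restrict the matrices or leave the framework of (1).

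Three questions remain open. The exponent $1/11$ has not been optimized, and the overlap bound leaves room for any exponent below 1. For polynomially conditioned matrices, only constant gaps are established here. We also do not know the least number of subdomains for which the problem is hard.
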